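# Minimax linear risk over convex sets for $\ell_q$-error

Claude

*Autonomous unpublished manuscript*

**Summary.** A normal mean vector in $\mathbb R^n$ is known to lie in a convex set, and the loss is $\|\hat\theta-\theta\|_q^q$, $1\le q<\infty$. We determine, up to logarithmic factors, the largest minimax linear risk compatible with each value of the minimax risk. In particular, the largest ratio of the two risks over all convex sets is $n^{a(q)+o(1)}$. Here $a(q)=q/(q+2)$ for $q\le2$, $a(q)=q(q-1)/(3q-2)$ for $2\le q\le2+\sqrt2$, and $a(q)=1$ thereafter. The $\ell_1$-ball attains this exponent only if $q=2$. In that case it is extremal, constant included, among sets with an irreducible symmetry group. In function estimation with $L_q$ loss, $q\ge2$, linear methods lose at most $1-1/q$ derivatives on any convex class. For $q<2$ they can be inconsistent on a class with an almost parametric minimax rate.

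*Mathematics Subject Classification:* 62C20, 62G20, 41A46

## 1 Introduction

Let $y=\theta+\sigma Z$, where $Z$ is standard normal in $\mathbb R^n$ and $\theta$ belongs to a known compact convex set $\Theta$ with more than one point. The minimax risk is
$$R_N=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta(y)-\theta\|_q^q .$$
Restricting the infimum to rules $Ay+b$, which we call linear, defines $R_L$. How much larger than $R_N$ can $R_L$ be?

For a single linear functional the answer is classical. Ibragimov and Hasminskii (1984) bounded the corresponding ratio by a universal constant on symmetric convex sets. Donoho, Liu and MacGibbon (1990) and Donoho and Liu (1991) obtained the bound $5/4$ for squared error and removed the symmetry assumption. For the whole vector, Pinsker (1980) proved that linear rules are asymptotically minimax on ellipsoids. Donoho and Johnstone (1994) then showed that there is no universal constant: on $\ell_p$-balls with $p<q$ the ratio is unbounded.

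This leaves the problem of finding what replaces the Ibragimov–Hasminskii theorem for an arbitrary convex set. Put
$$\mu_q(n)=\sup\{R_L/R_N:\ \Theta\subset\mathbb R^n \text{ compact and convex},\ \sigma>0\}.$$
The $\ell_1$-ball shows that $\mu_q(n)\ge n^{1-1/q-o(1)}$. Treating each coordinate as a separate functional gives $\mu_q(n)=O(n)$. We find the true exponent for every finite $q$. Throughout, $n\ge2$, and $c,C$ denote positive constants depending only on $q$.

*Absolute and squared error*

When $q=1$, linear rules are within a bounded factor of minimax on every convex $\ell_p$-ball. General convex sets behave very differently.

**Theorem 1** *Let $q=1$. On every convex set, in every dimension, $R_L\le CR_N(1+R_N/\sigma)^{1/2}$. Moreover*
$$c\,(n/\log n)^{1/3}\le\mu_1(n)\le C\,n^{1/3}.$$

When $q=2$, the order $(n/\log n)^{1/2}$ follows from recent work of Zhang (see Remark 1). Under a symmetry assumption we can identify the constant. Call $\Theta$ *irreducible* if it is invariant under a group of orthogonal maps having no proper non-zero invariant subspace. Examples are the balls of all symmetric norms and of all unitarily invariant matrix norms, and the centered regular simplex.

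**Theorem 2** *Let $q=2$. The supremum of $R_L/R_N$ over all irreducible convex sets in $\mathbb R^n$ and all $\sigma$ is $(\tfrac12+o(1))(n/\log n)^{1/2}$. It is attained asymptotically by the unit $\ell_1$-ball with $\sigma=n^{-1/2}$.*

*Results for general $\ell_q$ loss*

By rescaling, take $\sigma=1$. Write
$$\underline q=\min(q,2),\qquad \bar q=\max(q,2),\qquad \beta=1-1/\bar q,$$
and for $R>0$ define
$$D(R)=n\,(R/n)^{\underline q/q},\qquad 
\Psi(R)=\min\{\,n,\ nR,\ R\,(1+D(R))^{q\beta}\,\}.\tag{1}$$
The quantity $D(R)$ will bound the effective number of parameters in a problem with minimax risk $R$. Our main result is that $\Psi$ is the sharp conversion from minimax risk to minimax linear risk.

**Theorem 3** *Let $1\le q<\infty$.*

(a) *For every compact convex $\Theta\subset\mathbb R^n$, $R_L\le C\,\Psi(R_N)$.*

(b) *For every $R\in(0,n]$ there is a centrally symmetric polytope in $\mathbb R^n$ with*
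$$R_N\le CR,\qquad R_L\ge c\,\Psi(R)/(\log n)^{q\beta}.$$

The worst ratio has three regimes.

**Theorem 4** *For $1\le q<\infty$,*
$$c\,(n/\log n)^{a(q)}\le\mu_q(n)\le C\,n^{a(q)},\qquad 
a(q)=\begin{cases}\dfrac q{q+2}&1\le q\le2,\\[2mm] \dfrac{q(q-1)}{3q-2}&2\le q\le2+\sqrt2,\\[2mm] 1& q\ge2+\sqrt2 .\end{cases}$$

Theorem 1 is the case $q=1$ of Theorems 3 and 4. Note that $a(q)>1-1/q$ unless $q=2$. Thus for every other loss some convex sets are worse for linear rules than the $\ell_1$-ball by a power of $n$. From $q=2+\sqrt2$ onwards, the coordinatewise bound $O(n)$ cannot be improved by more than a logarithm.

*Function classes*

Now let $dy(t)=\theta(t)\,dt+\sigma\,dW(t)$ on $[0,1]$, with loss $\|\hat\theta-\theta\|_{L_q}^q$. Linear rules have the form $\hat\theta(t)=b(t)+\int a(t,u)\,dy(u)$.

We say that every convex set has *type 1*, with constant $T=1$. For $1<p\le2$, a convex set $\Theta=-\Theta$ has *type $p$*, with constant $T$, if its gauge satisfies
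$$E\Big\|\sum_{j=1}^N\varepsilon_jx_j\Big\|_\Theta\le TN^{1/p}\qquad\text{for all }N\text{ and }x_1,\dots,x_N\in\Theta,$$
where the $\varepsilon_j$ are independent random signs. Balls of the Sobolev space $W^s_p$ have type $p$.

**Theorem 5** (a) *Let $2\le q<\infty$, and let $\Theta$ be convex, bounded in $L_q$, and of type $p\in[1,2]$. If $s'=s-1/p+1/q>0$, then as $\sigma\to0$,*
$$R_N^{1/q}=O\big(\sigma^{2s/(2s+1)}\big)\quad\Longrightarrow\quad R_L^{1/q}=O\big(\sigma^{2s'/(2s'+1)}\big).$$

(b) *Let $1\le q<2$. There is a symmetric convex class $\Theta\subset L_2$, bounded in $L_q$, with $R_N^{1/q}=O(\sigma\log^{3/2}(1/\sigma))$ and $R_L^{1/q}\ge1/2$ for all $\sigma>0$.*

The two rates in (a) are those found by Nemirovskii (1985) for Sobolev balls with $p\le q<p(2s+1)$; see also Donoho et al. (1996). So in that range no class of the same type has a larger gap. In Theorem 5 no smoothness is assumed, and $s$ merely labels the minimax rate.

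*Discussion and remarks*

1. The closest earlier results concern squared error. Javanmard and Zhang (2012) and Zhang (2013) bounded minimax risk below in terms of Kolmogorov widths. Lemma 5 of Zhang (2026) sharpens such bounds by a logarithm. It implies $R_L\le CR_N^2/\log R_N$ for large $R_N$, and hence $\mu_2(n)\asymp(n/\log n)^{1/2}$. We therefore claim no novelty for $q=2$ in Theorems 3 and 4, or for $(p,q)=(1,2)$ in Theorem 5. These arguments use the fact that best Euclidean approximation from a subspace is linear, with variance equal to the dimension. This has no counterpart in $\ell_q$. For near-optimality of linear rules on special families of sets, see Juditsky and Nemirovski (2018).

2. Our linear rule is a Wiener filter built from finitely many chords of $\Theta$. Half of them maximize a determinant, as in $D$-optimal design and the maximal volume arguments of the papers just cited. The other half are chosen greedily, in the spirit of DeVore, Petrova and Wojtaszczyk (2013). A single Bayes risk bound controls the variance, the effective dimension and the bias. For comparisons between widths of convex sets in the absence of noise, see Ullrich (2026).

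3. The extremal sets consist of an $\ell_1$-ball together with a compressed copy of it. The copy is very informative for a non-linear rule, but its rank is too low to help a linear one. This is the phenomenon of Kashin (1977) and Gluskin (1984) that underlies compressed sensing. Here the copy is part of $\theta$ and must itself be estimated, so we put it where errors are cheap. That means a few coordinates if $q<2$, and a subspace of flat vectors if $q>2$. For $q=2$ no direction is cheaper than another, which explains the special status of the $\ell_1$-ball.

4. For $q\ne2$ we have not closed the logarithmic gap in Theorem 4. We also do not know the constant in Theorem 2 without irreducibility.

*Plan of the paper*

Section 2 gives the Bayes risk bound. Section 3 constructs the linear rules and proves the upper bounds in Theorems 3 and 4. Section 4 proves the lower bounds. Sections 5 and 6 prove Theorems 2 and 5. The Appendix supplies the matrices used in Sect. 4.

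## 2 A Bayes risk bound

Sections 2 and 3 treat two settings together, both with $\sigma=1$:

- $\mathbb R^n$, viewed as functions of $t\in\{1,\dots,n\}$ with counting measure, and $1\le q<\infty$;
- functions on $[0,1]$, with $2\le q<\infty$ and $Z$ denoting white noise.

In both, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert norm and inner product. The set $\Theta$ is convex, bounded in $\|\cdot\|_q$, and of type $p$ with constant $T$. Put
$$K=\tfrac12(\Theta-\Theta),\qquad \rho=R_N^{1/q}.$$
Let $D=D(R_N)$ in the first setting and $D=\rho^2$ in the second.

For a positive operator of finite rank $M=\sum_l a_lf_l\otimes f_l$, write $M(t)=\sum_l a_lf_l(t)^2$ for its diagonal, and set
$$\Phi(M)=\|M(\cdot)^{1/2}\|_q .$$

**Lemma 6** *Let $x_1,\dots,x_N\in K$ and $\tau=(4\pi TN^{1/p})^{-2}$. Put*
$$\Sigma=\tau\sum_{j=1}^N x_j\otimes x_j,\qquad M=\Sigma(I+\Sigma)^{-1}.$$
*Then $\Phi(M)\le8\rho$ and $\operatorname{tr}M\le64D$.*

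*Proof.* We use a truncated form of the van Trees inequality (cf. Gill and Levit 1995). Let $\xi_1,\dots,\xi_N$ be independent with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Let $h=(4TN^{1/p})^{-1}$, and consider the prior
$$\theta=\bar\theta+X\xi,\qquad X\xi=h\sum_j\xi_jx_j .$$
If $p=1$, write $x_j=(\theta_j-\theta_j')/2$ with $\theta_j,\theta_j'\in\Theta$, and let $\bar\theta$ be the average of these $2N$ points. Then $\theta\in\Theta$ by convexity. If $p>1$, then $K=\Theta$ and we take $\bar\theta=0$. Conditioning on the $|\xi_j|$ gives $E\|\theta\|_\Theta\le1/4$. In either case
$$P(\theta\in\Theta)\ge3/4.\tag2$$

The gradient in $\xi$ of the joint log density of $(\xi,y)$ is
$$S=\big(f'(\xi_j)/f(\xi_j)\big)_{j\le N}+X^*Z .$$
It has mean zero and covariance $J=\pi^2I+X^*X$. Since $\Sigma=XX^*/\pi^2$, we have $M=XJ^{-1}X^*$. Thus $M(t)=v^TJ^{-1}v$, where $v=(hx_j(t))_{j\le N}$.

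Fix an estimator and a point $t$ with $M(t)>0$. Let $e=\theta(t)-\hat\theta(t)$, and let $\chi$ be truncation to $[-u,u]$. As $f$ vanishes at $\pm1$, integration by parts in $\xi$ gives
$$E[\chi(e)S]=-v\,P(|e|<u).$$
Take the inner product with $J^{-1}v$ and apply Cauchy–Schwarz. This yields
$$M(t)\,P(|e|<u)\le u\,M(t)^{1/2}.$$
For $u=M(t)^{1/2}/2$ the probability is at most $1/2$. By (2),
$$E[\,|e|^q;\ \theta\in\Theta\,]\ge\tfrac14\,2^{-q}M(t)^{q/2}.$$
Integrating over $t$ and minimizing over estimators gives $\Phi(M)^q\le4\cdot2^qR_N$. Hence $\Phi(M)\le8\rho$.

Finally, $\operatorname{tr}M$ is the integral of $M(t)$. For $q\ge2$, Hölder's inequality bounds it by $n^{1-2/q}\Phi(M)^2$ in the first setting and by $\Phi(M)^2$ in the second. For $q<2$ we are in $\mathbb R^n$, where $M(t)\le1$, so $\operatorname{tr}M\le\Phi(M)^q$. Each of these bounds is at most $64D$. ∎

## 3 Construction of linear rules

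**Proposition 7** *There is an operator $A$ of finite rank such that*
$$\sup_{x\in K}\|(I-A)x\|_q\le CT\rho\,(1+D)^{1/p-1/\bar q},\qquad (E\|AZ\|_q^q)^{1/q}\le C\rho .$$

*Proof.* Let $N=\lfloor128D\rfloor+1$ and $\tau=(4\pi T(2N)^{1/p})^{-2}$. Since $0\in K$, Lemma 6 applies to every sum of at most $2N$ operators $\tau x\otimes x$ with $x\in K$.

*Step 1.* Choose $x_1,\dots,x_N\in K$ so that, with $\Sigma_0=\tau\sum_jx_j\otimes x_j$, the determinant $\det(I+\Sigma_0)$ is at least half its supremum over all such choices. The supremum is finite because $K$ is bounded. By Lemma 6,
$$\sum_{j=1}^N\tau\langle x_j,(I+\Sigma_0)^{-1}x_j\rangle=\operatorname{tr}\Sigma_0(I+\Sigma_0)^{-1}\le64D\le N/2 .$$
Some term of the sum is therefore at most $1/2$. Remove the corresponding vector, and call the resulting operator $\Sigma'$. The rank one determinant formula gives $\det(I+\Sigma')\ge\frac12\det(I+\Sigma_0)$.

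Now put any $x\in K$ in the vacant place. By the choice of $\Sigma_0$,
$$\det(I+\Sigma')\,\big(1+\tau\langle x,(I+\Sigma')^{-1}x\rangle\big)\le2\det(I+\Sigma_0).$$
Inversion reverses the order of positive operators, so
$$1+\tau\langle x,(I+\Sigma)^{-1}x\rangle\le4\qquad\text{for all }x\in K\text{ and }\Sigma\ge\Sigma_0.\tag3$$

*Step 2.* For $j=1,\dots,N$, let
$$B_j=\sup_{x\in K}\|(I+\Sigma_{j-1})^{-1}x\|_q .$$
Choose $z_j\in K$ so that $b_j=(I+\Sigma_{j-1})^{-1}z_j$ satisfies $\|b_j\|_q\ge B_j/2$. Then put $\Sigma_j=\Sigma_{j-1}+\tau z_j\otimes z_j$. Write $M_j=I-(I+\Sigma_j)^{-1}$. The rank one inversion formula gives
$$M_j-M_{j-1}=\frac{\tau\,b_j\otimes b_j}{1+\tau\langle z_j,b_j\rangle}.$$
By (3) the denominator is at most 4. Hence $M_N(t)\ge\frac\tau4\sum_jb_j(t)^2$.

We also have
$$\Big\|\Big(\sum_jb_j^2\Big)^{1/2}\Big\|_q\ge\Big(\sum_j\|b_j\|_q^{\bar q}\Big)^{1/\bar q}.$$
For $q\ge2$ this follows by comparing the $\ell_2$ and $\ell_q$ norms at each $t$. For $q<2$ it is the reverse Minkowski inequality with exponent $q/2$. Lemma 6 now gives
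$$8\rho\ge\Phi(M_N)\ge\tfrac14\,\tau^{1/2}N^{1/\bar q}\min_jB_j .$$
So $B_j\le256\pi T\rho N^{1/p-1/\bar q}$ for some $j$. The operator $A=M_{j-1}$ then satisfies the first assertion.

The eigenvalues of $A$ lie in $[0,1]$, so the normal variable $(AZ)(t)$ has variance at most $A(t)$. Thus $E\|AZ\|_q^q\le C\Phi(A)^q\le C\rho^q$, by Lemma 6 again. ∎

*Proof of Theorem 3(a).* We obtain each of the three terms in (1). The rule $\hat\theta=y$ has risk at most $Cn$.

Next fix $\theta_0\in\Theta$, so that $\Theta-\theta_0\subset2K$. By Proposition 7 with $p=1$, the rule $\theta_0+A(y-\theta_0)$ has risk at most $CR_N(1+D)^{q\beta}$.

For the remaining term we use the classical argument for a linear functional. Lemma 6 with $N=1$ shows that
$$\omega_i=\max\{x_i:\ x\in K,\ |x|\le1\}\le C\rho .$$
By the minimax theorem,
$$\omega_i=\max_{x\in K}\inf_w\,\{x_i-\langle w,x\rangle+|w|\}=\min_w\Big\{\max_{x\in K}\langle e_i-w,x\rangle+|w|\Big\}.$$
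If $w$ is a minimizer, the estimate $\theta_{0,i}+\langle w,y-\theta_0\rangle$ of $\theta_i$ has absolute bias at most $2\omega_i$ and standard deviation at most $\omega_i$. Summing over $i$ gives $R_L\le CnR_N$. ∎

*Proof of the upper bound in Theorem 4.* Put
$$\alpha=\min\Big\{\frac\beta{1+\beta\underline q},\ \frac1q\Big\}.\tag4$$
Then $a(q)=q\alpha$. The two entries in (4) agree at $q=2+\sqrt2$, the larger root of $q^2-4q+2$.

Let $\kappa=(R_L/R_N)^{1/q}$. Since $R_L\le Cn$, we have $R_N/n\le C\kappa^{-q}$, and so $D\le Cn\kappa^{-\underline q}$. Theorem 3(a) gives
$$\kappa\le Cn^{1/q}\qquad\text{and}\qquad\kappa\le C(1+n\kappa^{-\underline q})^\beta .$$
The second inequality implies $\kappa\le Cn^{\beta/(1+\beta\underline q)}$. Hence $\kappa\le Cn^\alpha$. ∎

## 4 Extremal parameter sets

We keep $\sigma=1$, and write $\lambda=\log n$ and $s_n=(n/\lambda)^{\alpha/\beta}$.

**Proposition 8** *Let $n\ge n_0(q)$, let $0<r\le n^{1/q}$, and let $s$ be an integer with $1\le s\le s_n$. There is a centrally symmetric polytope in $\mathbb R^n$ with*
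$$R_L^{1/q}\ge cr,\qquad R_N^{1/q}\le C\big\{rs^{-\beta}+n^{1/q}(s\lambda/n)^{1/\underline q}\big\}.\tag5$$

*The construction*

Let $k=\lfloor n/2\rfloor$ and $L=s\lambda^{1/2}$. The set is
$$\Theta=\{(rUx,\ LVGx):\ x\in\mathbb R^k,\ \|x\|_1\le1\}\subset\mathbb R^k\times\mathbb R^{n-k}.$$
Here $U$ is $k\times k$, the matrix $G$ is formed by stacking two $m\times k$ matrices $G_1$ and $G_2$, and $V:\mathbb R^{2m}\to\mathbb R^{n-k}$ is a Euclidean isometry.

The matrix $G_1$ is a restricted isometry (Sect. 7.1). That is, each principal submatrix of $G_1^TG_1-I$ of order at most $2s$ has operator norm at most
$$\delta=C_0(s\lambda/m)^{1/2}\le1/4.\tag6$$
The other choices depend on $q$.

*Case $q\le2$.* Take $m=\lceil16C_0^2s\lambda\rceil$. Since $s\le n^{2/3}$, we have $2m\le k^{3/4}$ for large $n$. Let $G_2=0$, and let $V$ be the embedding into the first $2m$ coordinates. Let $U=k^{-1/q}H$, where $H$ is a matrix of signs (Sect. 7.4) with
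$$\|H\|_{\rm op}\le C\sqrt k,\qquad \sum_{i,j}|H_{ij}-F_{ij}|\ge k^2/10\quad\text{whenever }\operatorname{rank}F\le k^{3/4}.\tag7$$

*Case $q>2$.* Take $m=\lfloor k^{2/q}\rfloor$. Since $s\le n^{1/(q-1)}$ and $1/(q-1)<2/q$, condition (6) holds for large $n$. Let $U=I$. Let $G_2$ have unit columns whose mutual inner products are at most $Cm^{-1/2}$ in absolute value (Sect. 7.2). Choose $V$ (Sect. 7.3) so that
$$\|Vz\|_q\le Cn^{1/q-1/2}|z|\qquad\text{for all }z.\tag8$$

*Risk of a non-linear rule*

We use a form of the Dantzig selector of Candès and Tao (2007). Applying $V^T$ to the second block of data gives $y^{(l)}=LG_lx+Z^{(l)}$, $l=1,2$, with standard normal errors. Let $\hat x$ minimize
$$\max_{l=1,2}\|G_l^T(y^{(l)}-LG_lx')\|_\infty$$
over $\|x'\|_1\le1$. Estimate $\theta$ by $(rU\hat x,LVG\hat x)$.

Put $\eta=1+\lambda^{-1/2}\max_l\|G_l^TZ^{(l)}\|_\infty$. The columns of $G_1$ and $G_2$ have length at most 2, so $E\eta^q\le C$. The error $h=\hat x-x$ satisfies
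$$\|h\|_1\le2,\qquad\|G_l^TG_lh\|_\infty\le2\eta/s.\tag9$$

Consider first the second block. By (9), $|G_lh|^2\le4\eta/s$, so $|LGh|^2\le8\eta s\lambda$. For $q\le2$ we have $\|Vz\|_q\le(2m)^{1/q-1/2}|z|$, and for $q>2$ we have (8). In both cases
$$\|LVGh\|_q\le C\eta\,n^{1/q}(s\lambda/n)^{1/\underline q}.\tag{10}$$

For the first block, order the coordinates by decreasing $|h_i|$ and divide them into consecutive groups $S_0,S_1,\dots$ of size $s$, the last possibly smaller. Each entry of a group is bounded by the mean absolute entry of the preceding group. Hence
$$\sum_{j\ge1}|h_{S_j}|\le2s^{-1/2},\qquad\|h_{S_0^c}\|_{\bar q}\le2s^{-\beta}.\tag{11}$$
Let $b$ be the restriction of $(I-G_1^TG_1)h$ to $S_0$. By (6), (9) and (11),
$$|b|\le\delta\,(|h_{S_0}|+2s^{-1/2}),\qquad |h_i|\le2\eta/s+|b_i|\quad(i\in S_0).\tag{12}$$
Since $\delta\le1/4$, these inequalities imply
$$|h_{S_0}|\le C\eta s^{-1/2},\qquad |b|\le C\eta(\lambda/m)^{1/2}.$$

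If $q\le2$, then (7) and (11) give
$$\|Uh\|_q\le k^{-1/2}|Hh|\le C|h|\le C\eta s^{-1/2}.$$

If $q>2$, then (9) with $l=2$ also gives $|h_i|\le2\eta/s+Cm^{-1/2}$. Combined with (12), this shows that $|h_i|\le2\eta/s+\min(|b_i|,Cm^{-1/2})$ on $S_0$. Therefore
$$\|h_{S_0}\|_q\le2\eta s^{-\beta}+|b|^{2/q}(Cm^{-1/2})^{1-2/q}\le C\eta\,\{s^{-\beta}+(\lambda/n)^{1/q}\}.$$
Here $(\lambda/n)^{1/q}\le s^{-\beta}$, because $s\le s_n$ and $\alpha\le1/q$. The remaining coordinates are covered by (11).

Thus $\|rUh\|_q\le C\eta rs^{-\beta}$ for every $q$. Together with (10), this proves the second inequality in (5).

*Risk of linear rules*

Since $\Theta$ is symmetric and the loss is convex, deleting the constant term of a linear rule does not increase its maximum risk. So let the first block be estimated by $Ay_1+A'y_2$, where $y_1,y_2$ are the two blocks of data. Write the maximum risk as $(\epsilon r)^q$. We must show that $\epsilon\ge c$.

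Put
$$F=r^{-1}LA'VG,\qquad \Delta=AU+F-U .$$
Then $\operatorname{rank}F\le2m$, and the bias at $x=e_j$ is $r\Delta e_j$. Let $A_i$ denote the rows of $A$. Jensen's inequality at $x=e_j$, and the value of the risk at $x=0$, give
$$\|\Delta e_j\|_q\le\epsilon\quad\text{for all }j,\qquad\Big(\sum_i|A_i|^q\Big)^{1/q}\le C\epsilon r\le C\epsilon k^{1/q}.\tag{13}$$
In particular $\sum_i|A_i|\le C\epsilon k$.

Suppose $q\le2$. We have $k^{1/q}F-H=k^{1/q}\Delta-AH$. By (13), the absolute entries of $k^{1/q}\Delta$ sum to at most $\epsilon k^2$. Those of $AH$ sum to at most $\sqrt k\,\|H\|_{\rm op}\sum_i|A_i|\le C\epsilon k^2$. Now (7) forces $\epsilon\ge c$.

Suppose $q>2$. Then $F=I+\Delta-A$, and (13) yields
$$\operatorname{tr}F\ge k(1-C\epsilon),\qquad\|F\|_{\rm HS}\le(1+C\epsilon)k^{1/2}+\epsilon k^{1-1/q}.$$
Since $\operatorname{tr}F\le(2m)^{1/2}\|F\|_{\rm HS}$ and $m\le k^{2/q}$, we obtain
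$$1-C\epsilon\le\sqrt2\,(1+C\epsilon)k^{1/q-1/2}+\sqrt2\,\epsilon .$$
For large $n$ this forces $\epsilon\ge c$. Proposition 8 is proved. ∎

*Proof of the lower bound in Theorem 4.* For $n<n_0$ it suffices that $\mu_q(n)\ge1$. Otherwise take $r=n^{1/q}$ and $s=\lfloor s_n\rfloor$. By (4),
$$s_n\lambda/n\le s_n^{-\beta\underline q},\tag{14}$$
with equality if $q\le2+\sqrt2$. Hence (5) gives $(R_L/R_N)^{1/q}\ge cs_n^\beta=c(n/\lambda)^\alpha$. ∎

*Proof of Theorem 3(b).* Let $D=D(R)$. If $D<\lambda$ or $n<n_0$, then $\Psi(R)\le CR\lambda^{q\beta}$. In this case take the cube $[-u,u]^n$ with $nu^q=R$. The zero rule shows that $R_N\le R$. Since $u\le1$, the uniform prior on the vertices shows that $R_L\ge R_N\ge cR$.

Otherwise apply Proposition 8 with
$$s=\lfloor\min(D/\lambda,s_n)\rfloor,\qquad r^q=\min(n,Rs^{q\beta}).$$
Both terms in the braces in (5) are at most $R^{1/q}$, so $R_N\le CR$. It remains to check that $r^q\ge c\Psi(R)/\lambda^{q\beta}$. There are three cases.

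- If $D/\lambda\le s_n$, then $Rs^{q\beta}\ge cR(D/\lambda)^{q\beta}$.
- If $D/\lambda>s_n$ and $q\le2+\sqrt2$, equality in (14) gives $(R/n)^{\underline q/q}>s_n^{-\beta\underline q}$. Hence $Rs^{q\beta}\ge cn$.
- If $D/\lambda>s_n$ and $q>2+\sqrt2$, then $Rs^{q\beta}\ge cnR/\lambda$, and $q\beta\ge1$.

In each case the claim follows from (1). ∎

## 5 The exact constant for squared error

We prove Theorem 2. For the unit $\ell_1$-ball with $\sigma=n^{-1/2}$, Donoho and Johnstone (1994, Theorem 3 and the example after it) give $R_L=1/2$ and $R_N\sim(\log n/n)^{1/2}$. This ball is irreducible, so only the upper bound needs proof.

Take $\sigma=1$. It suffices to consider a sequence of irreducible sets with $R_L/R_N\ge\frac14(n/\log n)^{1/2}$. Let $r=\max_\Theta|\theta|$ and $r'=\min(r,2\sqrt n)$. The best multiple of $y$ shows that
$$R_L\le\frac{nr^2}{n+r^2}\le\frac{r'\sqrt n}2.\tag{15}$$
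In particular $R_N\le4(n\log n)^{1/2}$. Also, $R_L/R_N$ is at most $C(1+R_N)$ by Theorem 3(a), and at most $r^2/R_N$ by (15). Hence $r'\ge c(n/\log n)^{1/2}$. By (15), it is enough to prove
$$R_N\ge(1-o(1))\,r'(\log n)^{1/2}.\tag{16}$$

We may take the symmetry group to be closed. Let $ru$ be the image of a point of $\Theta$ of length $r$ under a Haar distributed element of the group. Irreducibility gives $Eu=0$ and $Euu^T=I/n$. In particular $0\in\Theta$.

Fix $\epsilon\in(0,1)$, and put $h=(1-\epsilon)(\log n)^{1/2}$ and $N=\lfloor r'/h\rfloor$. Then $N\to\infty$. With $u_1,\dots,u_N$ independent copies of $u$, let
$$\theta=h\sum_{j=1}^Nu_j,\qquad\theta^{(j)}=\theta-hu_j .$$
All these vectors lie in $\Theta$.

Let $\hat\theta$ have maximum risk $(1+o(1))R_N$, and consider the event
$$\mathcal A_j=\{|\langle u_j,\hat\theta(y)-\theta^{(j)}\rangle|>1\}.$$
Let $P$ and $Q_j$ be the joint laws of $(u_1,\dots,u_N,y)$ when $y=\theta+Z$ and when $y=\theta^{(j)}+Z$, respectively. Under $Q_j$, the vector $u_j$ is independent of $\hat\theta-\theta^{(j)}$. Chebyshev's inequality gives
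$$Q_j(\mathcal A_j)\le2R_N/n\le8(\log n/n)^{1/2}.$$

We now change measure, as in Brown and Low (1996). Under $P$, the likelihood ratio $dP/dQ_j$ equals $\exp(h^2/2+h\langle u_j,Z\rangle)$. Therefore
$$P(\mathcal A_j)\le e^{h^2/2+h^{3/2}}Q_j(\mathcal A_j)+P(\langle u_j,Z\rangle>h^{1/2})\to0,$$
uniformly in $j$. Outside $\mathcal A_j$ we have $\langle u_j,\theta-\hat\theta\rangle\ge h-1$. Hence
$$\sum_j\langle u_j,\theta-\hat\theta\rangle^2\ge(1-o_P(1))Nh^2 .$$

The left side is at most $\|\Gamma\|_{\rm op}|\theta-\hat\theta|^2$, where $\Gamma$ is the Gram matrix of the $u_j$. Moreover
$$E\|\Gamma-I\|_{\rm HS}^2\le N^2/n\le4/h^2\to0 .$$
It follows that $E|\theta-\hat\theta|^2\ge(1-o(1))Nh^2=(1-o(1))r'h$. Letting $\epsilon\to0$ proves (16). ∎

## 6 Rates over function classes

*Proof of Theorem 5(a).* We build the linear rule at an auxiliary noise level. Let $k=\sigma^{-2/(2s'+1)}$ and $\sigma_1=k^{-s-1/2}$. Apply Proposition 7 to the class $\Theta/\sigma_1$ with unit noise. By hypothesis, this class has
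$$\rho=O(k^{-s}/\sigma_1)=O(k^{1/2}),\qquad D=O(k).$$
Use the resulting rule $\theta_0+A(y-\theta_0)$, with $\theta_0\in\Theta$, at the actual noise level $\sigma$. Its bias on $\Theta$ is
$$O\big(\sigma_1k^{1/2}k^{1/p-1/q}\big)=O(k^{-s'}),$$
and its stochastic error is $O(\sigma k^{1/2})$. Both are $O(\sigma^{2s'/(2s'+1)})$. ∎

*Proof of Theorem 5(b).* For $j\ge1$ define $w_j$ by $w_j^{1/q-1/2}=4^{-j}$. Since $w_j\le16^{-j}$, there are disjoint intervals $I_j\subset[0,1]$ of these lengths. Let $k_j=j16^j$. Take orthonormal functions $e_{ji}$, $i\le k_j$, supported on $I_j$ and of constant modulus $w_j^{-1/2}$ there. Let $\Theta$ consist of the finite sums
$$\sum_{j,i}4^jx_{ji}e_{ji},\qquad\sum_{j,i}|x_{ji}|\le1 .$$
By Hölder's inequality, the $j$th block has $L_q$ norm at most $|x_j|$, where $x_j=(x_{ji})_i$. In particular $\Theta$ is bounded in $L_q$.

The vector $x_j$ is observed with error $\sigma4^{-j}Z_j$, where $Z_j$ is standard normal. For $j\le J=\lceil\log_2(1/\sigma)\rceil$, estimate it by the raw data. The root mean squared error is $\sigma\sqrt j$. For $j>J$, use a point of the unit $\ell_1$-ball nearest to the data in the maximum norm. Then
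$$E|\hat x_j-x_j|^2\le2E\|\hat x_j-x_j\|_\infty\le4\sigma4^{-j}E\|Z_j\|_\infty\le C\sigma4^{-j}\sqrt j .$$
Summing the root mean squared errors gives $R_N^{1/q}=O(\sigma J^{3/2})$.

Now suppose that a linear rule has maximum risk at most $2^{-q}$. By symmetry we may drop its constant term. Let $A$ be its integral operator, and let $v(t)=|a(t,\cdot)|$ be the $L_2$ norm of its kernel at $t$. The bias at $4^je_{ji}$ has $L_q$ norm at most $1/2$, and $e_{ji}$ has norm $4^j$ in the dual of $L_q$. Hence $\langle Ae_{ji},e_{ji}\rangle\ge1/2$. The inequalities of Cauchy–Schwarz, Bessel and Hölder give
$$\frac{k_j}2\le\int_{I_j}\sum_ie_{ji}(t)(Ae_{ji})(t)\,dt\le\Big(\frac{k_j}{w_j}\Big)^{1/2}\int_{I_j}v(t)\,dt\le k_j^{1/2}4^j\|v\|_q .$$
Thus $\|v\|_q\ge\sqrt j/2$ for every $j$. The risk at $\theta=0$ is a positive multiple of $\sigma^q\|v\|_q^q$, so it is infinite. This is a contradiction. ∎

## 7 Appendix

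The random matrix estimates used here can be found in Vershynin (2018).

*7.1 Restricted isometries*

Let $G_1$ have independent $N(0,1/m)$ entries. A fixed principal submatrix of $G_1^TG_1-I$ of order $2s$ has norm at most $C\max(u,u^2)$, where $u=(\sqrt{2s}+t)/\sqrt m$, with probability at least $1-2e^{-t^2}$. Take $t^2=4s\log n$ and a union bound over the at most $n^{2s}$ submatrices. This gives (6) with an absolute constant $C_0$.

*7.2 Nearly orthogonal columns*

This construction is due to DeVore (2007). Choose a prime $P\in[\sqrt m/2,\sqrt m]$, and let $d=\lceil q\rceil+1$. To each polynomial of degree at most $d$ over $\mathbb F_P$, associate the indicator of its graph in $\mathbb F_P^2$, divided by $\sqrt P$. These are unit vectors in dimension $P^2\le m$. Their mutual inner products lie in $[0,d/P]$. There are $P^{d+1}$ of them, which exceeds $k$ when $m=\lfloor k^{2/q}\rfloor$ and $k$ is large.

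*7.3 Flat subspaces*

Inequality (8) is the familiar estimate for Euclidean sections of $\ell_q$ (Figiel, Lindenstrauss and Milman 1977). Let $\Gamma$ be an $(n-k)\times2m$ standard Gaussian matrix. By Chevet's inequality, its expected norm from $\ell_2$ to $\ell_q$ is at most $C(n^{1/q}+\sqrt m)\le Cn^{1/q}$. Since $m=o(n)$, its smallest singular value exceeds $\sqrt n/2$ with probability tending to one. So $V=\Gamma(\Gamma^T\Gamma)^{-1/2}$ satisfies (8) with positive probability.

*7.4 Sign matrices far from low rank*

We use a counting argument of the kind that is standard for matrix rigidity. Let $H$ have independent random signs as entries. Then $\|H\|_{\rm op}\le C\sqrt k$ with probability tending to one.

Suppose that the second part of (7) fails for a matrix $F$ of rank $d\le k^{3/4}$. The entries of $F$ are then at most $k^2$ in absolute value. Choose $d$ columns of $F$ that span maximal volume, and let them form the matrix $P$. By Cramer's rule $F=PQ$, where the entries of $Q$ are at most 1 in absolute value.

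Round the entries of $P$ and $Q$ to multiples of $k^{-4}$. Each entry of the product changes by $O(1/k)$. Thus $H$ is within $k^2/5$, in the sum of absolute entries, of a member of a fixed family of $\exp(O(k^{7/4}\log k))$ matrices.

For a fixed matrix $F'$, the events $|H_{ij}-F'_{ij}|\ge1$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, $H$ is within $k^2/5$ of $F'$ with probability at most $e^{-k^2/6}$. A union bound shows that (7) holds with probability tending to one.
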